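\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal X}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf A Short Convergence Proof for Function Optimization\\
with the Posterior Gaussian Derivative Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and Bhattacharya proposed to locate the minima of a smooth function by sampling from a posterior built on a
Gaussian derivative process, and then resampling under a decreasing tolerance on the gradient. Their main theorem
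says that, in the limit, the output almost surely contains all the local minima. Their argument passes through
uniform convergence of the posterior process and of its derivatives.

In this article we prove the theorem in under a page, from compactness and the Borel--Cantelli lemma. No
convergence of the Gaussian process is needed. The infill assumption, the fourth-order smoothness of the correlation
function and the requirement that the resample be a vanishing fraction of the sample all disappear. This also makes
the theorem non-vacuous, since the original infill and eigenvalue assumptions cannot hold together.

We further identify the limit set, extend the conclusion to strict minima with singular Hessian, and remove the
eigenvalue assumption for the implemented algorithm, which adds at most five data points per stage. An example shows
that convergence can fail when the growth of the data is left unrestricted.
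\\[2mm]
{\it Keywords:} Borel--Cantelli lemma; Function optimization; Gaussian derivative process; Hausdorff convergence;
Importance resampling; Random search.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A stochastic method that aims at all the local minima of a function has two tasks. It must discard points that are
far from being optimal, and it must not overlook any minimum. \citet{RB}, henceforth RB, designed such a method for
functions with known gradient and Hessian. They model the function by a Gaussian process and simulate a pool of
candidates from a posterior for the zeros of its derivative. At each later stage they resample the pool, retain the
points at which the true gradient is small, and add retained points to the data.

The convergence of this algorithm is Theorem 10 of RB (we follow the numbering of the revised version, which contains
Assumption 4.1). It rests on their Lemma 1 and Theorems 2 and 3, where finite differences of first and second order
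and two applications of the Arzel\`a--Ascoli theorem are used to show that the posterior derivative process converges
uniformly. This is then combined with the limiting distribution of the resample and a passage to the limit in the
zero sets of the derivative process.

In this article we show that none of these steps is required. The first of the two tasks is performed by the test on
the true gradient, whatever the Gaussian process does. For the second, it suffices that every open set passing the
test carries a share of the resampling weight that stays away from zero as the sample grows. At a given stage the
weights are values of a positive continuous function on a compact set, so this holds automatically. The chance that
$M$ draws miss the open set is then exponentially small in $M$.

The last step is the classical argument for global random search; see \citet{SW}, and \citet{RT} for methods that
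find all relevant local minima with probability one. Our contribution is to observe that it applies here, and to
bound the weights uniformly over the adaptively chosen data. We know of no other proof of the theorem of RB. The
recent account of \citet[Section 6.3]{B26} still derives it from uniform convergence under infill designs. For noisy
observations in one dimension, \citet{Li} prove that a related posterior concentrates at the local extrema. The true
gradient is unavailable in their problem, and their proof does rest on estimating it.

Sections \ref{sec:gp} and \ref{sec:algo} recall the model and the algorithm. The whole proof is in Section
\ref{sec:conv}. Section \ref{sec:further}, on which that proof does not depend, gives two extensions and a
counterexample, and Section \ref{sec:conclusion} concludes.

\section{Posterior Gaussian derivative process and the posterior of the optima}
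\label{sec:gp}

\subsection{The objective function}

Let $f$ be the function to be minimized over $\cX\subset\mathbb R^d$, with gradient $f'$ and Hessian $f''$. Subsets
of $\cX$ are called open if they are open relative to $\cX$. For $\eta>0$, put
\[
B(\eta)=\{x\in\cX:\|f'(x)\|<\eta,\ f''(x)\succ0\},\qquad Z=\bigcap_{\eta>0}\overline{B(\eta)},
\]
where $\succ0$ means positive definite. The local minima in the sense of RB (see their display (5.2)) form the set
\[
Z_+=\{x\in\cX:f'(x)=0,\ f''(x)\succ0\}.
\]
When $f'$ and $f''$ are continuous, $B(\eta)$ is open and
\begin{equation}
Z_+\subseteq Z\subseteq\{x\in\cX:f'(x)=0,\ f''(x)\succeq0\}.
\label{eq:sandwich}
\end{equation}

\subsection{Posterior mean and covariance of the derivative process}

The model for $f$ is a Gaussian process $g$ with mean $h(x)^T\beta$, where $h(x)^T=(1,x^T)$, variance $\sigma^2$ and
correlation function $c$. The priors are $\beta\mid\sigma^2\sim N(\beta_0,\sigma^2\Sigma_0)$ and
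$\sigma^{-2}\sim\mathcal G(a,b)$, a gamma distribution with $a,b>0$. Once $\beta$ is integrated out, $g$ has mean
$\mu$ and covariance $\sigma^2\kappa$, where
\[
\mu(x)=h(x)^T\beta_0,\qquad \kappa(x,y)=c(x,y)+h(x)^T\Sigma_0h(y).
\]
Unless stated otherwise, covariances are computed under $\kappa$, with $\sigma=1$.

A \emph{design} is a tuple $X=(x_1,\ldots,x_m)\in\cX^m$ of points at which $f$ has been evaluated. Write
$\Sigma_{22}(X)=(c(x_i,x_j))_{i,j}$, let $g_X=(g(x_i))_i$, and put
\[
K=\Var(g_X),\quad R(x)=\Cov(g'(x),g_X),\quad V(x)=\Var(g'(x)),\quad r=(f(x_i)-\mu(x_i))_i.
\]
Since $K\succeq\Sigma_{22}(X)$, the matrix $K$ is invertible whenever $\Sigma_{22}(X)$ is. The conditional mean and
covariance of $g'(x)$ given the data are then
\begin{equation}
\hat\mu'_X(x)=\mu'(x)+R(x)K^{-1}r,\qquad \hat\Sigma_X(x)=V(x)-R(x)K^{-1}R(x)^T.
\label{eq:moments}
\end{equation}

\subsection{Posterior distribution of the optima}

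With $Q_X=r^TK^{-1}r$, the likelihood that RB attach to $g'(x)=0$ in their formula (3.1) is
\begin{equation}
L_X(x)=\left[1+\frac{\hat\mu'_X(x)^T\hat\Sigma_X(x)^{-1}\hat\mu'_X(x)}{2b+Q_X}\right]^{-(a+d)}\in(0,1].
\label{eq:L}
\end{equation}
Fix an initial design $X_1$ and an $\epsilon>0$ with $B(\epsilon)\neq\emptyset$. The initial posterior $\pi_1$ of the
optima has density proportional to $L_{X_1}$ on $B(\epsilon)$, and zero elsewhere.

\section{The optimization algorithm and the meaning of its convergence}
\label{sec:algo}

\subsection{The algorithm}

Let $\eta_k\to0$ be positive tolerances. All candidates lie in $B(\epsilon)$, so we may assume $\eta_k\le\epsilon$.
The following is Algorithm 1 of RB, with their recursion for the weights written in telescoped form.

\begin{algo}
\label{algo:main}
Fix integers $N\ge M\ge1$.
\begin{itemize}
\item[(1)] Simulate a pool $x_1^*,\ldots,x_N^*\in B(\epsilon)$ from $\pi_1$, for instance by Markov chain Monte Carlo.
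\item[(2)] At stage $k=1,2,\ldots$, do the following.
\begin{itemize}
\item[(i)] Give index $i$ the weight $w_k(x_i^*)$, where $w_k=L_{X_k}/L_{X_1}$.
\item[(ii)] Draw $M$ of the $N$ indices without replacement, each draw being made from the remaining indices with
probability proportional to weight.
\item[(iii)] Output the set $S_{k,M}$ of drawn points that satisfy $\|f'(x)\|<\eta_k$.
\item[(iv)] Form $X_{k+1}$ by adding to $X_k$ some or all of the points of $S_{k,M}$ not already in it.
\end{itemize}
\end{itemize}
\end{algo}

In step (iv), RB describe adding all the points, but they recommend and implement adding at most five (their
Remark 11). Our convergence proofs do not use the form of this step. The design $X_k$ may be chosen in any way
before the draws of stage $k$, subject to the assumptions stated below.

\subsection{The meaning of convergence}

For each $M$ we run the algorithm on the first $N=N(M)\ge M$ terms of one simulated sequence $x_1^*,x_2^*,\ldots$.
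The resampling in different runs may be dependent in any way. As in the proof of RB, we first let $M\to\infty$ at a
fixed stage, and then let $k\to\infty$. The opposite order is of no use, because a fixed pool containing no
stationary point gives an empty output for all large $k$.

A sample from a density contains a prescribed point with probability zero. The assertion that the output contains the
minima therefore refers to its limit. We write $\lim T_n=T$ if, for each $\delta>0$ and all large $n$, each of the
sets $T_n$ and $T$ lies in the $\delta$-neighborhood of the other. This is Hausdorff convergence, and limits are
taken to be closed.

\section{Almost sure convergence of the algorithm}
\label{sec:conv}

\begin{assumption}
\label{ass:main}
Our conditions are as follows.
\begin{itemize}
\item[(C1)] The set $\cX$ is compact and convex with non-empty interior, and $f$ is $C^2$ on a neighborhood of $\cX$.
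\item[(C2)] The functions $c$, $\partial c/\partial x_i$ and $\partial^2c/\partial x_i\partial y_j$ are continuous.
Whenever $\Sigma_{22}(X)$ is invertible, so is $\hat\Sigma_X(x)$ for all $x\in\cX$.
\item[(C3)] For each open $U$, the fraction $F_N(U)$ of indices $i\le N$ with $x_i^*\in U$ converges almost surely
to $\pi_1(U)$.
\item[(C4)] For each $k$ there is a constant $\gamma_k>0$ such that $\lmin(\Sigma_{22}(X_k))\ge\gamma_k$ in every run.
\end{itemize}
\end{assumption}

The conditions on $\cX$, $f$ and $c$ come from (A1), (A2) and (A4) of RB. We have also spelled out three conventions
that their construction presupposes: $\cX$ has an interior, so that their uniform prior exists; the inverse in
\eqref{eq:L} exists; and the sampler of step (1) is ergodic for its target. Their assumption (A6) on the smallest
eigenvalue gives (C4) with a single constant for all $k$. Their infill assumption (A5) is not needed.

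Denote the share of the stage-$k$ weight carried by a set $U$ by
\[
p_{k,M}(U)=\sum_{i\le N:\,x_i^*\in U}w_k(x_i^*)\Big/\sum_{i\le N}w_k(x_i^*).
\]

\begin{lemma}
\label{lemma:hit}
Suppose that $\cX$ is compact and $f$ is $C^2$. Suppose also that for every $k$ and every non-empty open
$U\subseteq B(\eta_k)$ there is a constant $p\in(0,1)$ such that, almost surely, $p_{k,M}(U)\ge p$ for all large $M$.
Then, almost surely,
\begin{equation}
\lim_{M\to\infty}S_{k,M}=\overline{B(\eta_k)}\quad\mbox{for every }k,
\qquad\mbox{and}\qquad
\lim_{k\to\infty}\lim_{M\to\infty}S_{k,M}=Z.
\label{eq:limit}
\end{equation}
\end{lemma}

\begin{proof}
In run $M$, condition on everything that precedes the draws of stage $k$. Until a draw falls in $U$, all the weight
in $U$ is still available, so the next draw falls in $U$ with probability at least $p_{k,M}(U)$. A point drawn in $U$
passes the gradient test. Hence
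\[
P\big(p_{k,M}(U)\ge p,\ S_{k,M}\cap U=\emptyset\big)\le(1-p)^M.
\]
By the Borel--Cantelli lemma, almost surely $S_{k,M}$ meets $U$ for all large $M$.

This holds simultaneously for all $k$ and all non-empty intersections $U$ of $B(\eta_k)$ with open balls of rational
center and radius. Given $\delta>0$, cover $\overline{B(\eta_k)}$ by finitely many such balls of diameter less than
$\delta$, each meeting $B(\eta_k)$. For large $M$, the set $S_{k,M}$ meets all of them. As
$S_{k,M}\subseteq B(\eta_k)$, the first limit follows. The second holds because the nested compact sets
$\overline{B(\eta)}$ converge to their intersection as $\eta\to0$.
\end{proof}

\begin{theorem}
\label{theorem:main}
Under (C1)--(C4), the limits \eqref{eq:limit} hold almost surely. In particular, the limiting output of Algorithm
\ref{algo:main} contains the set $Z_+$ of local minima. It equals $Z_+$ if $f''$ is non-singular at every stationary
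point.
\end{theorem}

\begin{proof}
Fix $k$ and consider all designs $X$ with $\lmin(\Sigma_{22}(X))\ge\gamma_k$. The Rayleigh quotient of
$\Sigma_{22}(X)$ at the difference of two coordinate vectors gives
\begin{equation}
1-c(x_i,x_j)\ge\gamma_k\qquad(i\neq j).
\label{eq:sep}
\end{equation}
Since $c$ is uniformly continuous and $c(x,x)=1$, the points of these designs are at least a fixed distance apart, so
their number $m$ is bounded. For each $m$ the designs form a closed, hence compact, subset of $\cX^m$. On the product
of this set with $\cX$, the function $(X,x)\mapsto L_X(x)$ is continuous and positive. There is therefore a constant
$\ell_k>0$ such that $\ell_k\le L_{X_k}\le1$ on $\cX$, in every run.

Consequently $\ell_k\le w_k\le1/\ell_1$. A non-empty open $U\subseteq B(\eta_k)$ has positive volume by (C1), so (C3)
yields, almost surely,
\[
p_{k,M}(U)\ge\ell_1\ell_kF_N(U)\longrightarrow\ell_1\ell_k\pi_1(U)>0 .
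\]
Lemma \ref{lemma:hit} now gives \eqref{eq:limit}, and \eqref{eq:sandwich} gives the remaining assertions.
\end{proof}

\begin{remark}
\label{remark:vacuous}
By \eqref{eq:sep}, assumption (A6) of RB bounds the number of design points, whereas their (A5) requires the designs
to become dense. That the smallest eigenvalue tends to zero under infill is well known; see
\citet[Section 4.1]{Bachoc}. Thus the hypotheses of RB, as printed, are never met. Our proof does not exploit this,
and (C4) is easy to meet. It holds for any prescribed sequence of designs with invertible $\Sigma_{22}(X_k)$,
including those that become dense as $k\to\infty$. It also holds for adaptive designs if step (iv) skips any point
that would bring the eigenvalue below $\gamma_{k+1}$, where $\gamma_k$ is any positive decreasing sequence starting at
$\lmin(\Sigma_{22}(X_1))$.
\end{remark}

\begin{remark}
We neither use nor claim the uniform convergence theorems of RB. Their proofs invoke Lemma 1 of RB, according to
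which continuous functions converging pointwise to a continuous function on a compact set are eventually uniformly
bounded. The functions $n^2xe^{-nx}$ on $[0,1]$ show that this lemma is false.
\end{remark}

\begin{remark}
Only positivity and continuity of $L_X(x)$ matter in Theorem \ref{theorem:main}, since compactness also supplies an
upper bound in place of $1$. The theorem thus holds for any $C^1$ mean function. It also holds if \eqref{eq:L} is
multiplied by $\det\hat\Sigma_X(x)^{-1/2}$, a factor of the Student density that formula (3.1) of RB omits.
Sections \ref{subsec:cap} and \ref{subsec:fail} concern \eqref{eq:L} as it stands.
\end{remark}

\section{Further discussion of the conclusion and the assumptions}
\label{sec:further}

\subsection{Minima with singular Hessian}

Although every candidate has a positive definite Hessian, strict minima need not have one in order to be found. The
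proof uses the linear perturbation familiar from Morse theory. It relies on the theorem of \citet{Sard} that the
critical values of a $C^1$ map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ form a null set.

\begin{proposition}
\label{prop:strict}
Under (C1), every strict local minimum $z$ of $f$ in the interior of $\cX$ belongs to $Z$.
\end{proposition}

\begin{proof}
Let $\eta>0$, and let $W\subseteq\cX$ be a closed ball with center $z$ and radius $\rho$, so small that
$\Delta=\min_{\partial W}f-f(z)>0$. Choose a regular value $v$ of $f'$ with $\|v\|<\min(\eta,\Delta/\rho)$. The
function $f(x)-v^T(x-z)$ is larger on $\partial W$ than at $z$, so its minimum over $W$ is attained at an interior
point $y$. There $f'(y)=v$ and $f''(y)\succeq0$. Since $v$ is regular, $f''(y)$ is non-singular, and so
$y\in B(\eta)$. Letting $\rho\to0$ gives $z\in\overline{B(\eta)}$.
\end{proof}

\begin{remark}
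Neither ``strict'' nor ``interior'' can be deleted. For $f(x)=\max(|x|-1,0)^3$ on $[-2,2]$, no candidate ever lies in
the interval $[-1,1]$ of minimizers. A boundary minimum with non-zero gradient is excluded by \eqref{eq:sandwich}.
The limit may also contain a point that is not a minimum, since $Z=\{0\}$ for $f(x)=x^3$ on $[-1,1]$.
\end{remark}

\subsection{Augmentation by a bounded number of points}
\label{subsec:cap}

When up to five points are added per stage with no check on their spacing, (C4) may fail. The following condition
covers this case.
\begin{itemize}
\item[(C4$'$)] For each $k$ there is a constant $m_k$ such that, in every run, $X_k$ consists of at most $m_k$
distinct points. Moreover, the values and gradients of a process with covariance $c$ at any finite set of distinct
points have a non-singular joint covariance matrix.
\end{itemize}
The second part holds for the squared exponential correlation used by RB, and for every stationary $C^2$ correlation
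with a positive spectral density $\varphi$. Indeed, under $c$ the variance of
$\sum_j\{\alpha_jg(y_j)+u_j^Tg'(y_j)\}$ is
\[
\int\Big|\sum_j(\alpha_j+\mathrm i\,u_j^T\omega)e^{\mathrm i\,\omega^Ty_j}\Big|^2\varphi(\omega)\,d\omega,
\]
and distinct exponentials are linearly independent over the polynomials. Non-singularity passes from $c$ to $\kappa$,
and it implies the invertibility required in (C2).

The next proof uses the fact that $m$ observations cannot predict $m+1$ linearly independent variables. Dimension
counts of this kind are classical in lower bounds for interpolation error; see \citet{MW}.

\begin{theorem}
\label{theorem:cap}
Theorem \ref{theorem:main} remains true with (C4$'$) in place of (C4).
\end{theorem}

\begin{proof}
Since $RK^{-1}R^T\preceq V$, we have $\|RK^{-1}r\|^2\le\|V\|Q_X$. As $\mu'$ and $V$ are bounded on $\cX$, it follows
that $\|\hat\mu'_X(x)\|^2\le A(2b+Q_X)$ for a constant $A$ independent of $X$ and $x$. Therefore
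\begin{equation}
L_X(x)\ge\big[1+A/\lmin(\hat\Sigma_X(x))\big]^{-(a+d)}.
\label{eq:lower}
\end{equation}

Fix $k$, put $m=m_k$, and let $U\subseteq B(\eta_k)$ be non-empty and open. Pick $m+1$ distinct points of $U$. By
(C4$'$) and continuity, they have open neighborhoods $U_0,\ldots,U_m\subseteq U$ such that, for some $\lambda>0$, the
covariance of $(g'(z_0),\ldots,g'(z_m))$ is at least $\lambda I$ whenever $z_j\in U_j$ for all $j$. For such $z_j$ and
any unit vectors $v_j$, the vector $\xi=(v_j^Tg'(z_j))_{j=0}^m$ also has covariance at least $\lambda I$.

If $X$ has at most $m$ points, some unit vector $t\in\mathbb R^{m+1}$ makes $t^T\xi$ uncorrelated with $g_X$. Thus
\[
\sum_{j=0}^mv_j^T\hat\Sigma_X(z_j)v_j=\operatorname{tr}\Var(\xi\mid g_X)\ge\Var(t^T\xi\mid g_X)=\Var(t^T\xi)\ge\lambda.
\]
The pairs $(z_j,v_j)$ can be chosen independently of one another. Hence, for some $j$ depending on $X$, we have
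$\lmin(\hat\Sigma_X)\ge\lambda/(m+1)$ throughout $U_j$. By \eqref{eq:lower}, $L_X\ge\ell$ on this $U_j$, with $\ell>0$
independent of $X$. Writing $\ell_1=\min_{\cX}L_{X_1}>0$, we obtain, almost surely,
\[
p_{k,M}(U)\ge\ell_1\ell\min_jF_N(U_j)\longrightarrow\ell_1\ell\min_j\pi_1(U_j)>0,
\]
and Lemma \ref{lemma:hit} applies.
\end{proof}

\subsection{Failure under unrestricted augmentation}
\label{subsec:fail}

If every retained point is added to the data, the size of $X_2$ grows with $M$. This is excluded by (C4), by (C4$'$)
and by (A6) of RB. We now show that (C1)--(C3) alone do not suffice. The reason is that the weight can move to the
region that has not been explored.

\begin{proposition}
\label{prop:fail}
Let $\cX=[-2,2]$, $f(x)=x^2/2$, $\epsilon=3$, $\eta_k=1/k$, $\beta_0=0$ and $X_1=(-1,1)$. Let $c$ be the Mat\'ern
correlation with spectral density proportional to $(1+\omega^2)^{-5}$. Suppose that the pool consists of independent
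draws from $\pi_1$, that $M/N\to0$, and that step (iv) adds every new point. Then, almost surely, for each $k\ge2$
the set $S_{k,M}$ is empty for all large $M$.
\end{proposition}

\begin{proof}
Below, $C$ denotes positive constants independent of $M$. The reproducing kernel Hilbert space of $c$ on $\cX$ is the
Sobolev space $H^5(-2,2)$, with an equivalent norm \citep[Chapter 10]{Wendland}. The same is true of $\kappa$, because
affine functions already lie in this space. Writing $\|\cdot\|_\kappa$ for the norm associated with $\kappa$, we thus
have $\|u^{(4)}\|_\infty\le C\|u\|_\kappa$.

Take $X=X_2$ and put $s=\hat\Sigma_X^{1/2}$. Let $\Pi$ be the orthogonal projection onto the functions that vanish on
$X$, and let $\psi_x$ represent the functional $u\mapsto u'(x)$. The formulas \eqref{eq:moments} read
$s(x)=\|\Pi\psi_x\|_\kappa$ and $f'(x)-\hat\mu'_X(x)=\langle f,\Pi\psi_x\rangle_\kappa$, while
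$Q_X=\|f-\Pi f\|_\kappa^2$. Hence
\begin{equation}
s(x)=\sup\{u'(x):\|u\|_\kappa\le1,\ u|_X=0\},\qquad |x-\hat\mu'_X(x)|\le Cs(x),\qquad Q_X\le C.
\label{eq:rkhs}
\end{equation}

Let $J=[3/2,2]$ and $q=\pi_1(J)/2>0$. Let $E_M$ be the event that at least $qN$ pool points lie in $J$ and that $X_2$
meets every open subinterval of $(-1,1)$ of length $M^{-3/4}$. Since $w_1=1$, the draws of stage 1 are independent
with law $\pi_1$, whose density is bounded above and away from zero on $\cX$. By a union bound over a grid, the second
requirement fails with probability at most $CM^{3/4}\exp(-M^{1/4}/C)$. So $E_M$ holds for all large $M$, almost
surely.

Work on $E_M$ with $M$ large, and put $\delta=M^{-9/4}$. Each $x\in[-1,1]$ lies in an interval of length $4M^{-3/4}$
containing four points of $X_2$. If $u$ vanishes on $X_2$, then by Rolle's theorem each of $u'$, $u''$ and $u'''$ has
a zero in that interval, whence $|u'(x)|\le64\delta\|u^{(4)}\|_\infty$. Thus $s\le C\delta$ on $[-1,1]$. From
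\eqref{eq:L} and \eqref{eq:rkhs} we obtain
\[
w_2(x)\le\frac{C}{1+x^2/s(x)^2}\le\frac{C}{1+x^2/\delta^2}\qquad(|x|\le1).
\]
Next, $X_2\subset[-1,1]$. Testing \eqref{eq:rkhs} with a multiple of a fixed smooth function that vanishes on
$[-1,1]$ and has derivative $1$ on $J$ gives $s\ge1/C$ on $J$. (This is a derivative version of the no-empty-ball
property of \citealp{VB}.) By \eqref{eq:lower}, $w_2\ge1/C$ on $J$.

Fix $k\ge2$, and let $G_M$ be the event that $E_M$ holds and $S_{j,M}=\emptyset$ for $2\le j<k$. On $G_M$ we have
$w_k=w_2$. Once $M\le qN/2$, the weight remaining in $J$ at each draw of stage $k$ is at least $N/C$. Summing over
the $M$ draws,
\[
P\big(G_M,\ S_{k,M}\neq\emptyset\big)\le\frac{CM}{N}\,E\sum_{i=1}^N\frac1{1+(x_i^*/\delta)^2}\le CM\delta=CM^{-5/4}.
\]
The Borel--Cantelli lemma and induction on $k$ complete the proof.
\end{proof}

\section{Summary and conclusion}
\label{sec:conclusion}

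The algorithm of RB converges because its gradient test confines the output to $B(\eta_k)$, while its weights leave
no open part of $B(\eta_k)$ unsampled. The second fact follows from compactness under an eigenvalue bound, and from a
dimension count under a bound on the amount of data. In neither case does the Gaussian process have to approximate
the objective function.

Constant weights also satisfy Lemma \ref{lemma:hit}, so the convergence theorem by itself shows no advantage of the
Gaussian process weights. Any such advantage concerns the sample size needed to reach a given accuracy, which we have
not studied.

\end{document}
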